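# Limits of Rate-Distortion Analysis of Federated Learning: You Cannot Certify All That You Learn!

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion bounds on the generalization error of Federated Learning (FL) charge a rate and a distortion to each of $K$ clients in each of $R$ rounds. We ask how small the empirical risk plus such a bound can be made, over all FL algorithms and all compressions. We answer this for linear classifiers in dimension $d$, with $n$ samples per client and distortion measured by the absolute change of the loss. The optimal excess risk is of order $(nK)^{-1/2}$ for every $R$. The best excess risk that the bound of Sefidgaran, Chor, Zaidi and Wan can certify is larger by the factor
$$\min\big\{(dKR)^{1/4},\ (nK)^{1/8},\ (n/R)^{1/4}\big\}.$$
This is sharp up to constants, apart from the fourth root of a logarithm in the last term. The best certificate therefore first worsens with communication, then stays at $(nK)^{-3/8}$, and finally improves. We obtain the corresponding rates for two refinements of the bound. We also show that, over a wide range of parameters, no valid monotone bound in the same rates and distortions certifies better than $(nK)^{-3/7}$, up to a logarithm. The exponent $3/8$ appears to be new even for centralized learning.

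## 1 Introduction

When data are spread over many devices, the statistical reason to collaborate is that $K$ clients with $n$ samples each can hope to learn as well as one holder of all $nK$ samples. A growing literature seeks generalization guarantees that follow the architecture of such systems, with one information term per client (Yagli et al., 2020; Barnes et al., 2022; Sefidgaran et al., 2022b).

Sefidgaran, Chor, Zaidi and Wan (2024), hereafter SCZW, extended this program to $R$ rounds on disjoint portions of the data. Building on the rate-distortion framework of Sefidgaran et al. (2022a), they compress *one local model at a time*. They charge the information that the compressed model retains and the distortion that reaches the final model. They suggest using the information terms as regularizers, and choosing $R$ by minimizing the empirical risk plus a multiple of the bound. Kavian et al. (2026) extend the analysis to Markovian data, in a sharper form that takes a separate square root for each client and round.

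These suggestions raise a question that seems not to have been studied. *If the algorithm and the compressions are both designed to minimize the empirical risk plus the bound, what risk can be certified, and how does it depend on $R$?*

The known limitations of information-theoretic bounds do not answer it. Haghifam et al. (2023) study gradient descent and its noisy surrogates. Livni (2023), Attias et al. (2024) and Yueksel (2026) prove trade-offs between the accuracy of a centralized learner and several measures of its information. Compression can evade trade-offs of this kind. Sefidgaran et al. (2025) recover the optimal rate on the instances of Livni and of Attias et al., using a random projection and a *signed* distortion in which errors cancel.

Lower bounds for distributed estimation (Zhang et al., 2013; Braverman et al., 2016; Barnes and Özgür, 2021) do not apply either. They need a protocol all of whose messages carry little information. One-at-a-time compression produces $KR$ different protocols, and each of them has only one compressed message.

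**Contributions.** We work with the hinge loss on the unit ball. Up to an additive constant, this is the linear problem of Attias et al. (2024) and Sefidgaran et al. (2025).

- We prove a trade-off between accuracy, rate and distortion that holds for every FL algorithm and every compression (Theorem 3.1). It adds a distortion term to the lossless trade-offs above.
- We determine the best certified risk for the bound of SCZW, for the form used by Kavian et al., and for the extension of SCZW with side information (Theorem 4.1). The matching algorithms shape their noise by the empirical second moment of the data.
- We show that a polynomial loss persists for every valid monotone bound built from the same local rates and distortions (Theorem 4.2).

**Notations.** We write $[J]=\{1,\dots,J\}$ and $\mathbb B_d$ for the Euclidean unit ball. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants only. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A centered vector $X$ is $s^2$-subgaussian if $\mathbb E e^{\langle v,X\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

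## 2 Formal problem setup

**Datasets.** Each client splits its $n$ samples into $R$ blocks, one per round. Put
$$N=nK,\qquad J=KR,\qquad m=n/R,\qquad\text{so that } N=mJ.$$
The blocks $S_1,\dots,S_J$ are numbered round by round. All samples are i.i.d. from an unknown law $\mu$ on $\mathbb B_d$. A sample $z$ stands for a feature vector multiplied by its label.

**Risks.** A classifier $h\in\mathbb B_d$ has hinge loss $\ell(z,h)=1-\langle z,h\rangle\in[0,2]$. Let $\theta=\mathbb EZ$, let $\bar z_j$ be the mean of $S_j$, and let $\bar z$ be the mean of all samples. The population and empirical risks are $\mathcal L(h)=1-\langle\theta,h\rangle$ and $\hat{\mathcal L}(h)=1-\langle\bar z,h\rangle$. The optimal risk is $\mathcal L^\star=1-\|\theta\|$.

**Overall algorithm.** Let $\overline W_j$ be the aggregated model received at the start of the round containing block $j$. It is a fixed value in the first round. The local model $W_j$ is a function of $\overline W_j$, $S_j$ and an independent private seed. The server aggregates the $K$ local models of a round by a deterministic rule.

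Models may lie in any standard Borel space, and a fixed read-out map turns the final model into a classifier $H\in\mathbb B_d$. None of these maps depends on $\mu$.

**Compression.** A compression is a device of the analysis, so it may depend on $\mu$. It assigns to each block a classifier $\hat H_j$ and a rate $I_j$. SCZW use two kinds.

- *Local compression* (their Section 3.2). The model $W_j$ is replaced by a function $\hat W_j$ of $\overline W_j$, $S_j$, the seed of block $j$ and fresh randomness. The rest of the algorithm is rerun with the same data and seeds, and outputs $\hat H_j$. The rate is $I_j=I(S_j;\hat W_j\mid\overline W_j)$.
- *Global compression* (their Proposition D.2). The classifier $\hat H_j$ is any random classifier coupled with the run. The rate is $I_j=I(S_j;\hat H_j\mid V_j)$. The side information $V_j$ consists of $\overline W_j$, the other local models of that round, and the data of later rounds. Our lower bounds use only that $V_j$ is independent of $S_j$.

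**Distortion.** With $Z'$ a fresh sample, let
$$D_j=\mathbb E\big|\ell(Z',H)-\ell(Z',\hat H_j)\big|+\mathbb E\,\frac1m\sum_{z\in S_j}\big|\ell(z,H)-\ell(z,\hat H_j)\big|,\qquad D=\frac1J\sum_jD_j. \tag{1}$$

SCZW state their theorems with the signed difference of two expected generalization errors. If that difference could be evaluated for free, our question would be empty: a constant compression has zero rate, and its signed distortion is the generalization error itself.

They control the difference either by a Lipschitz criterion or by comparing predictions point by point on test and training data. Definition (1) is the pointwise comparison of losses. It never exceeds the Lipschitz distortion $D_j^{\rm Lip}=2\,\mathbb E\|H-\hat H_j\|$.

**Generalization bounds.** Both kinds of compression satisfy $I(S_j;\hat H_j)\le I_j$. By Xu and Raginsky (2017), the expected generalization error of $\hat H_j$ on $S_j$ is then at most $\sqrt{2I_j/m}$. Hence $\mathbb E[\mathcal L(H)-\hat{\mathcal L}(H)]$ is at most each of
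$$
\begin{aligned}
B_1&=\sqrt{\tfrac2N\textstyle\sum_jI_j}+D&&\text{(local compression)},\\
B_2&=\tfrac1J\textstyle\sum_j\sqrt{2I_j/m}+D&&\text{(local compression)},\\
B_3&=\sqrt{\tfrac2N\textstyle\sum_jI_j}+D&&\text{(global compression)}.
\end{aligned}
$$
With distortion (1), $B_1$ and $B_3$ are Theorem 3.3 and Proposition D.2 of SCZW. The rate term of $B_2$ has the form used by Kavian et al. (2026).

**Certified risk.** For a valid bound $B$, define
$$\mathsf C(B)=\inf_{\text{algorithms}}\ \sup_\mu\ \inf_{\text{compressions}}\Big\{\mathbb E\hat{\mathcal L}(H)+B-\mathcal L^\star\Big\}.$$
This is the smallest worst-case excess risk that can be proved by adding $B$ to the empirical risk. Its lossless version $\mathsf C^0(B)$ allows only compressions with $D=0$.

## 3 A trade-off between accuracy, rate and distortion

We first show that an accurate algorithm must pay either in rate or in distortion.

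**Theorem 3.1.** *Suppose that an FL algorithm satisfies $\mathbb E\mathcal L(H)-\mathcal L^\star\le\alpha$ for every $\mu$, where $0<\alpha\le1/8$. Then $\alpha\ge1/(8\sqrt N)$. Moreover, for every $q\in[d]$ there is a law $\mu$ under which every compression satisfies*
$$\frac1{\alpha N}\ \lesssim\ Q+\sqrt{\frac{q+\Lambda}{m}}\;D,\qquad \Lambda=\log(2^{10}\alpha^2mN), \tag{2}$$
*where*
$$Q=\frac1J\sqrt{\sum_j\frac{\min\{I_j,q\}}{mq}}\quad\text{(local compression)},\qquad Q=\frac1J\sum_j\sqrt{\frac{I_j}{mq}}\quad\text{(global compression)}.$$

Consider a local compression with total rate $I=\sum_jI_j$. For $\Lambda\le q\le d$, the theorem says that either $I\gtrsim q/(m\alpha^2)$ or $D\gtrsim1/(\alpha J\sqrt{mq})$.

Suppose that budgets $I$ and $D$ can be met under every $\mu$, and that a large constant multiple of $m\alpha^2I$ lies in this range of $q$. Then
$$\alpha^4\,I\,D^2\gtrsim N^{-2}.$$
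The way the data are split among clients and rounds has disappeared. If $\alpha$, $\sqrt{I/N}$ and $D$ are all at most $\delta$, we get $\delta\gtrsim N^{-3/8}$.

**Proof outline:** The proof, in Appendix A, has three ingredients.

1. Accuracy forces $H$ to correlate with the sampling noise. This is the fingerprinting method (Bun et al., 2014; Kamath et al., 2019), brought to information bounds by Livni (2023).
2. The noise of block $j$ is split into the part predictable from $(\hat W_j,\overline W_j)$ and a residual. The residual is uncorrelated with $\hat H_j$, so its correlation with $H$ is paid for by distortion.
3. The predictable parts come from $J$ different modified algorithms. Along the *uncompressed* run, however, they form a martingale difference sequence, so they add in squares.

**Remark 3.2.** SCZW also let a compressed model lie in another space and carry its own loss $\hat\ell$, as happens after a random projection. Inequality (2) still holds in that case. Replace the compressed model by a classifier whose loss is closest to $\hat\ell$ in $L^1(\mu)$. This does not increase the rate. It at most doubles the first term of (1), which is the only term that the proof uses.

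## 4 The best certified risk

### 4.1 Existing bounds

**Theorem 4.1.** *Define $a_i$ and $b_i$ as follows.*

| Bound | $a_i$ | $b_i$ |
|---|---|---|
| $B_1$ | $(dJ)^{1/4}$ | $\min\{N^{1/8},\,m^{1/4}\}$ |
| $B_2$ | $\max\{d^{1/4},\,(dJ)^{1/6}\}$ | $\max\big\{m^{1/8},\,\min\{N^{1/10},\,m^{1/4}\}\big\}$ |
| $B_3$ | $d^{1/4}$ | $m^{1/8}$ |

*The following hold for all $d,K,n$, all $R$ dividing $n$, and $i\in\{1,2,3\}$.*

**(i)** $\mathsf C^0(B_i)\asymp\min\{1,\,a_i/\sqrt N\}$.

**(ii)** *Let $b_i^-$ be $b_i$ with the term $m^{1/4}$ replaced by $(m/\log 2m)^{1/4}$, so that $b_3^-=b_3$. Then*
$$\frac{\min\{a_i,b_i^-\}}{\sqrt N}\ \lesssim\ \mathsf C(B_i)\ \lesssim\ \frac{\min\{a_i,b_i\}}{\sqrt N}.$$

**(iii)** *If $D_j$ is replaced by $D_j^{\rm Lip}$ and $d\ge\log2m$, then $\mathsf C(B_i)\asymp\min\{a_i,m^{1/4}\}/\sqrt N$.*

Part (i) rests on the same tools as known lossless lower bounds and serves as a baseline. The main result is part (ii). It shows that compression removes the dependence on the dimension but does not restore the rate $N^{-1/2}$.

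For $K=R=1$ and $d\ge\sqrt N$, all three bounds certify exactly the order $N^{-3/8}$. The rate $N^{-1/2}$ that Sefidgaran et al. (2025) obtain on this problem is therefore out of reach once the signed distortion is replaced by (1).

Dimension is not the only cause of the loss. For $d=1$, the output $\operatorname{sign}(\bar z)$ carries one bit, so the end-to-end bound of Xu and Raginsky certifies $O(N^{-1/2})$ for every $R$. The bound $B_1$ loses the factor $\min\{KR,n/R\}^{1/4}$, up to the logarithm. This loss comes entirely from accounting for each local model separately.

**Proof outline:** The lower bounds follow by optimizing $q$ in Theorem 3.1. The upper bounds use three schemes, analyzed in Appendices B and C.

1. Isotropic noise gives zero distortion and the factors $a_i$.
2. A stable read-out, in the spirit of Bousquet and Elisseeff (2002), gives zero rate and the factor $m^{1/4}$.
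3. The intermediate regimes pay rate along the large eigen-directions of the data and distortion along the small ones. The algorithm does not know these directions, so it shapes its noise by a resolvent of the empirical second moment. One extra noisy scalar lets the compressed run reproduce the norm of the true model.

Noise adapted to the data is familiar from adaptive data analysis and privacy (Feldman and Steinke, 2018; Brown et al., 2021). Here we need its dependence on the data to cost no more distortion than discarding the small directions does.

### 4.2 Arbitrary bounds

One may hope that a better formula in the same quantities would close the gap. Fix $K,R,n$. Call a function $\Phi(I_1,\dots,I_J,D_1,\dots,D_J)$ *valid* if it is nondecreasing in each argument and bounds the expected generalization error for every problem with losses in $[0,2]$, every data law, every FL algorithm and every local compression.

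**Theorem 4.2.** *If $J\le N^{5/7}\le dJ$, then every valid $\Phi$ satisfies*
$$\mathsf C(\Phi)\gtrsim N^{-3/7}(\log2N)^{-1/3}.$$

**Proof outline:** An algorithm that memorizes a random fraction of its data forces $\Phi$ to grow at least linearly in the rates and in the distortions. Appendix D combines this with Theorem 3.1.

## 5 On the number of communication rounds

For every $R$, the optimal worst-case excess risk of our problem is of order $N^{-1/2}$. The lower bound is in Theorem 3.1, and the normalized pooled mean attains it. Every algorithm also has expected generalization error at most $\mathbb E\|\bar z-\theta\|\le N^{-1/2}$.

The best certificate behaves differently. Up to the logarithm in the last row, Theorem 4.1 gives:

| Number of rounds | $\mathsf C(B_1)$ | Effect of more communication |
|---|---|---|
| $R\le\sqrt{n/K}\,/\,d$ | $(dKR)^{1/4}/\sqrt{nK}$ | worse |
| $\sqrt{n/K}\,/\,d\le R\le\sqrt{n/K}$ | $(nK)^{-3/8}$ | none |
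| $R\ge\sqrt{n/K}$ | $(n/R)^{1/4}/\sqrt{nK}$ | better |

Thus even a fully optimized bound can move polynomially with $R$, in either direction, while the achievable risk stays fixed. The bound $B_1$ certifies the pooled rate only if $dKR=O(1)$ or $n/R=O(1)$. This calls for care when $R$ is chosen by minimizing such a bound. It does not contradict the experiments of SCZW, which measure the errors of particular algorithms.

Our results concern in-expectation bounds with an uncentered distortion and a fixed loss range. They do not cover bounds that exploit cancellation or adapt to the variance of the loss. Nor do they cover margin bounds that compare two different losses. We leave open the factor $(\log 2m)^{1/4}$ in Theorem 4.1(ii), and whether the exponent $3/7$ is attained.

# Appendices

- Appendix A proves Theorem 3.1.
- Appendix B proves the compression lemma behind the upper bounds.
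- Appendices C and D prove Theorems 4.1 and 4.2.

## A Proof of Theorem 3.1

We use the following standard fact. If $T$ is centered and $s^2$-subgaussian, then for any random variable $V$,
$$\mathbb E\big\|\mathbb E[T\mid V]\big\|^2\le2s^2I(T;V). \tag{3}$$
Indeed, the Donsker–Varadhan inequality gives $\langle v,\mathbb E[T\mid V]\rangle\le D_{KL}(P_{T|V}\|P_T)+s^2\|v\|^2/2$ for every $v$. Take $v=\mathbb E[T\mid V]/s^2$ and average.

**Step 1: accuracy forces correlation.** For $t\in[-4\alpha,4\alpha]^q$, let $\xi\in\{\pm1\}^q$ have independent coordinates with means $t_i$. Let $\mu_t$ be the law of $\xi/\sqrt q$, padded with zeros. Then $\theta=t/\sqrt q$ and $|t_i|\le1/2$.

Only the first $q$ coordinates of a classifier affect its loss, so we project $H$ and $\hat H_j$ onto them. Put
$$\Omega_t=\operatorname{diag}\Big(\frac{1-t_i^2/(16\alpha^2)}{1-t_i^2}\Big),\qquad F(t)=\mathbb E_t\langle H,\Omega_t(\bar z-\theta)\rangle .$$
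The diagonal entries of $\Omega_t$ lie in $[0,1]$.

The function $f_i(t)=\mathbb E_tH_i$ is a polynomial. Differentiating the likelihood gives
$$\partial_if_i(t)=\frac{N\sqrt q}{1-t_i^2}\,\mathbb E_t\big[H_i(\bar z-\theta)_i\big].$$
Draw $t$ uniformly from the cube and integrate by parts. The boundary terms vanish, so
$$16\alpha^2N\sqrt q\;\mathbb EF(t)=\mathbb E\sum_i(16\alpha^2-t_i^2)\,\partial_if_i(t)=2\,\mathbb E\sum_it_if_i(t)=2\sqrt q\;\mathbb E\langle H,\theta\rangle .$$
Accuracy gives $\mathbb E\langle H,\theta\rangle\ge\mathbb E\|\theta\|-\alpha\ge\mathbb E\|t\|_1/q-\alpha=\alpha$. Hence some $t$ has $F(t)\ge1/(8\alpha N)$.

Fix this $t$ and take $\mu=\mu_t$. Since $F(t)\le\mathbb E\|\bar z-\theta\|\le N^{-1/2}$, we get $\alpha\ge1/(8\sqrt N)$. In particular $\Lambda>0$.

**Step 2: truncation.** The vectors $X_j=\Omega_t(\bar z_j-\theta)$ are independent, centered and $1/(mq)$-subgaussian. They satisfy $\|X_j\|\le2$ and $\mathbb E\|X_j\|^2\le1/m$. With $g$ standard Gaussian in $\mathbb R^q$,
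$$\mathbb Ee^{mq\|X_j\|^2/4}=\mathbb Ee^{\sqrt{mq/2}\,\langle g,X_j\rangle}\le\mathbb Ee^{\|g\|^2/4}=2^{q/2}.$$
So for $\tau^2=(2q+4\Lambda)/(mq)$, we have $\mathbb P(\|X_j\|>\tau)\le e^{-\Lambda}$.

Let $T_j$ be $X_j\mathbf 1\{\|X_j\|\le\tau\}$ minus its mean. Then $\|T_j\|\le2\tau$ and $\mathbb E\|T_j\|^2\le1/m$. It is also $O(1/(mq))$-subgaussian, because truncation does not increase $|\langle v,X_j\rangle|$ and centering costs a constant factor.

The differences $X_j-T_j$ are independent and centered, with second moment at most $4e^{-\Lambda}$. Since $\|H\|\le1$,
$$\frac1J\sum_j\mathbb E\langle H,T_j\rangle\ \ge\ F(t)-2\sqrt{e^{-\Lambda}/J}\ \ge\ \frac1{16\alpha N}. \tag{4}$$

**Step 3: distortion controls distance.** For $v\in\mathbb R^q$, the variable $U=\langle\xi-t,v\rangle$ has $\mathbb EU^2\ge\frac34\|v\|^2$. It is $\|v\|^2$-subgaussian, so $\mathbb EU^4\le16\|v\|^4$. By Hölder's inequality,
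$$\mathbb E|\langle\xi,v\rangle|\ge\tfrac12\mathbb E|U|\ge\tfrac12\,\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge\frac{\|v\|}{13}.$$
Apply this to the fresh sample in (1), conditionally on $H$ and $\hat H_j$. It gives
$$\tau\,\mathbb E\|H-\hat H_j\|\le13\,\tau\sqrt q\,D_j\lesssim\sqrt{\frac{q+\Lambda}m}\,D_j. \tag{5}$$

**Step 4: local compression.** Generate all the $\hat W_j$ alongside one uncompressed run, with independent fresh randomness. Set
$$Y_j=\mathbb E[T_j\mid\hat W_j,\overline W_j].$$
We need three properties of these vectors.

*Size.* Since $S_j$ is independent of $\overline W_j$, we have $I(T_j;\hat W_j,\overline W_j)\le I_j$. Inequality (3) and Jensen's inequality give
$$\mathbb E\|Y_j\|^2\lesssim\frac{\min\{I_j,q\}}{mq},\qquad\|Y_j\|\le2\tau .$$

*Orthogonality.* Let $\mathcal F_{j-1}$ be generated by the data and all the randomness of blocks $1,\dots,j-1$. It determines $\overline W_j$ and $Y_1,\dots,Y_{j-1}$. The vector $Y_j$ is a function of $\overline W_j$ and of variables independent of $\mathcal F_{j-1}$. Thus
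$$\mathbb E[Y_j\mid\mathcal F_{j-1}]=\mathbb E[Y_j\mid\overline W_j]=\mathbb E[T_j\mid\overline W_j]=0,$$
and the $Y_j$ are pairwise orthogonal.

*Residuals.* The classifier $\hat H_j$ is a function of $(\hat W_j,\overline W_j)$ and of the data and seeds of the other blocks in the current and later rounds. Those data and seeds are independent of $(S_j,\hat W_j,\overline W_j)$. Hence $\mathbb E\langle\hat H_j,T_j-Y_j\rangle=0$.

Combining the three properties,
$$
\begin{aligned}
\sum_j\mathbb E\langle H,T_j\rangle&=\mathbb E\Big\langle H,\sum_jY_j\Big\rangle+\sum_j\mathbb E\langle H-\hat H_j,T_j-Y_j\rangle\\
&\le\Big(\sum_j\mathbb E\|Y_j\|^2\Big)^{1/2}+4\tau\sum_j\mathbb E\|H-\hat H_j\|.
\end{aligned}
$$
Together with (4) and (5), this proves (2).

**Step 5: global compression.** Here $I(T_j;\hat H_j)\le I_j$, because $V_j$ is independent of $S_j$. By (3),
$$\mathbb E\langle H,T_j\rangle\le\mathbb E\big\|\mathbb E[T_j\mid\hat H_j]\big\|+2\tau\,\mathbb E\|H-\hat H_j\|\lesssim\sqrt{\frac{I_j}{mq}}+\tau\,\mathbb E\|H-\hat H_j\|.$$
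Average over $j$ and use (4) and (5). ∎

## B Compressing one block

For $\lambda>0$, let $\phi(r)=\sqrt{\max\{r,\lambda^2\}}$. Define a read-out $\psi:\mathbb R^d\times\mathbb R\to\mathbb B_d$ by
$$\psi(x,s)=\frac{x}{\rho(x,s)},\qquad\rho(x,s)=\max\big\{\|x\|,\ \lambda+\phi(\|x\|^2+s)\big\}.$$
Our algorithms always have $s=0$, in which case $\rho(x,0)=\lambda+\max\{\|x\|,\lambda\}$. Only compressed runs use the scalar $s$.

Write $\Sigma=\mathbb EZZ^\top$. For a block $S$ of $m$ samples, let $X$ be its mean minus $\theta$, and let $\Gamma=\frac1m\sum_{z\in S}zz^\top-\Sigma$.

In the next lemma, $p$ is the number of blocks being averaged and $v$ is the part of the average that does not depend on this block. The value $1/\kappa$ separates large eigenvalues from small ones.

**Lemma B.1.** *Suppose that*
$$p\ge1,\qquad\frac1p\le\beta\le1,\qquad1\le\kappa\le\sqrt m,\qquad\lambda^2mp\ge1,\qquad\lambda^2p\kappa\beta\le2, \tag{6}$$
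*and put $\sigma^2=p\lambda^2/(\kappa\beta)$. Let $g\in\mathbb R^d$ and $g'\in\mathbb R$ be standard Gaussians, independent of each other and of $S$. Let $(v,A)$ be a random vector and matrix, independent of $(S,g,g')$, such that*
$$A\succeq0,\qquad A+\beta\Gamma\succeq0,\qquad\operatorname{tr}A\le1,\qquad\mathbb E\|A-\Sigma\|_F\le m^{-1/2}.$$
*Define*
$$G=(\mathrm{Id}+\kappa A)^{-1},\qquad\tilde G=(\mathrm{Id}+\kappa A+\kappa\beta\Gamma)^{-1},$$
$$u=X+\sigma(\mathrm{Id}-\tilde G)g,\qquad\hat u=(\mathrm{Id}-G)(X+\sigma g).$$
*Then there is a scalar $s$, a function of $(S,g,g',A)$, such that*
$$I(S;\hat u,s\mid A)\lesssim\frac{\kappa\beta}{mp\lambda^2}+\lambda^2\kappa^2 .$$
*Moreover, the distortion (1) between $H=\psi(v+u/p,0)$ and $\hat H=\psi(v+\hat u/p,s)$ is $O(\eta)$, where*
$$\eta=\frac1{p\lambda\sqrt{\kappa m}} .$$

**Proof.** Put $\omega=\sigma\kappa\beta$. Then $\omega^2=\lambda^2p\kappa\beta\le2$ and $\sigma\omega=p\lambda^2$. The resolvent identity $G-\tilde G=\kappa\beta\,G\Gamma\tilde G$ gives
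$$\Delta:=u-\hat u=\Delta_1+\Delta_2,\qquad\Delta_1=GX,\qquad\Delta_2=\omega\,G\Gamma\tilde Gg.$$
Let $\zeta=\sigma(\mathrm{Id}-G)g$, so that $u=X+\zeta+\Delta_2$.

**Moments.** Both $X$ and $\Gamma$ are centered means of $m$ independent Hilbert-space vectors of norm at most one. Hence $\|X\|$ and $\|\Gamma\|_F$ have $L^4$ norm $O(m^{-1/2})$.

For a fixed matrix $P$, the $L^4$ norm of $\|Pg\|$ is $O(\|P\|_F)$. Also $\|G\|,\|\tilde G\|\le1$ and $\|\mathrm{Id}-G\|_F^2\le\kappa\operatorname{tr}A\le\kappa$. Therefore
$$\|X\|_{L^4}\lesssim m^{-1/2},\qquad\|\Delta_2\|_{L^4}\lesssim\omega m^{-1/2},\qquad\|\zeta\|_{L^4}\lesssim\sigma\sqrt\kappa . \tag{7}$$
By (6), all three right-hand sides are $O(p\lambda)$.

**The error is small in each direction.** Since $r/(1+\kappa r)^2\le1/(4\kappa)$ for $r\ge0$, we have $\|GAG\|\le1/(4\kappa)$. Using $\kappa\le\sqrt m$,
$$\mathbb E\|G\Sigma G\|\le\frac1{4\kappa}+\mathbb E\|A-\Sigma\|_F\lesssim\frac1\kappa .$$
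For a fixed vector $w$, both $\mathbb E\langle w,X\rangle^2$ and $\mathbb E\|\Gamma w\|^2$ are at most $w^\top\Sigma w/m$. Apply this with $w=Gy$, where $y$ is random and $\|y\|\le1$. We obtain
$$
\begin{aligned}
\mathbb E\langle y,\Delta_1\rangle^2&\lesssim1/(\kappa m)&&\text{if $(y,A)$ is independent of $S$},\\
\mathbb E\langle y,\Delta_2\rangle^2&\lesssim1/(\kappa m)&&\text{if $(y,A)$ is independent of $(S,g)$}.
\end{aligned}\tag{8}
$$
This covers the test point $y=Z'$. For the training points, write $\Delta=Ge$ with $e=X+\omega\Gamma\tilde Gg$. Then $\mathbb E\|e\|^2\lesssim1/m$, and
$$\frac1m\sum_{z\in S}|\langle z,\Delta\rangle|\le\big(\Delta^\top(\Sigma+\Gamma)\Delta\big)^{1/2}\le\Big(\frac1{4\kappa}+\|A-\Sigma\|_F+\|\Gamma\|_F\Big)^{1/2}\|e\|.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|\langle Z',\Delta\rangle|+\mathbb E\,\frac1m\sum_{z\in S}|\langle z,\Delta\rangle|\lesssim(\kappa m)^{-1/2}. \tag{9}$$

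**The scalar and the rate.** Let $x=v+u/p$, $\hat x=v+\hat u/p$ and $v'=v+\zeta/p$. Then $x=\hat x+\Delta/p$ and $\hat x=v'+(\mathrm{Id}-G)X/p$. Expanding,
$$\|x\|^2-\|\hat x\|^2=\frac2p\big(\langle v',\Delta_1\rangle+\langle v,\Delta_2\rangle\big)+c, \tag{10}$$
where
$$c=p^{-2}\big(2\langle\zeta,\Delta_2\rangle+2\langle(\mathrm{Id}-G)X,\Delta\rangle+\|\Delta\|^2\big).$$
The scalar $c$ does not involve $v$. Define $s=c+\lambda^2\eta g'$. By (7) and $\sigma\omega=p\lambda^2$,
$$\frac{\|c\|_{L^2}}{\lambda^2\eta}\lesssim\frac{1}{\lambda^2\eta}\Big(\frac{\lambda^2\sqrt\kappa}{p\sqrt m}+\frac1{p^2m}\Big)=\lambda\kappa+\frac{\sqrt\kappa}{p\lambda\sqrt m}.$$

Given $A$, the pair $(\hat u,s)$ is a function of $(X+\sigma g,s)$. Compare the law of the latter, given $(S,A)$, with $\mathcal N(0,\sigma^2\mathrm{Id})\otimes\mathcal N(0,\lambda^4\eta^2)$. The value of $c$ is determined by $(S,A,X+\sigma g)$, so the chain rule for relative entropy gives
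$$I(S;\hat u,s\mid A)\le\frac{\mathbb E\|X\|^2}{2\sigma^2}+\frac{\mathbb Ec^2}{2\lambda^4\eta^2}\lesssim\frac{\kappa\beta}{mp\lambda^2}+\lambda^2\kappa^2 .$$
The last step uses $1/p\le\beta$.

**The distortion.** Put $M=\max\{\|x\|,\lambda\}$, $\rho=\rho(x,0)=\lambda+M$ and $\hat\rho=\rho(\hat x,s)$. Since $\|\hat x\|\le\hat\rho$, every $z\in\mathbb B_d$ satisfies
$$|\langle z,H-\hat H\rangle|\le\frac{|\langle z,\Delta\rangle|}{p\lambda}+\frac{|\rho-\hat\rho|}{\rho}.$$
The first term contributes $O(\eta)$ by (9). For the second, the definition of $\hat\rho$ gives
$$\frac{|\rho-\hat\rho|}\rho\le\frac{|\phi(\|x\|^2)-\phi(\|\hat x\|^2+s)|}{M}+\frac{(\|\hat x\|-\rho)_+}{M}. \tag{11}$$

We bound both terms of (11) through
$$\Xi=\frac{2\big(|\langle v',\Delta_1\rangle|+|\langle v,\Delta_2\rangle|\big)}{pM^2}.$$
The ratios $\|v\|/M$ and $\|v'\|/M$ are at most $1+(\|u\|+\|\zeta\|)/(p\lambda)$, which is $O(1)$ in $L^2$ by (7). Apply the first line of (8) to $v'/\|v'\|$ and the second to $v/\|v\|$, with $0/0=0$. Cauchy–Schwarz and $M\ge\lambda$ then give $\mathbb E\,\Xi\lesssim\eta$.

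For all real $r,r'$, we have $|\phi(r)-\phi(r')|\le|r-r'|/\phi(r)$. By (10), the first term of (11) is therefore at most $\Xi+\eta|g'|$, whose mean is $O(\eta)$.

For the second term, let $x_1=\hat x+\Delta_1/p=x-\Delta_2/p$. Since $\langle(\mathrm{Id}-G)X,GX\rangle\ge0$,
$$\|\hat x\|^2-\|x_1\|^2\le\frac2p|\langle v',\Delta_1\rangle| .$$
On the event $\|\hat x\|>\rho$, this implies $\|\hat x\|-\|x_1\|\le M\,\Xi$. We also have
$$\|x_1\|-\rho\le\frac{\|\Delta_2\|}p-\lambda\le\frac{\|\Delta_2\|^2}{p^2\lambda}.$$
Thus the second term of (11) is at most $\Xi+\|\Delta_2\|^2/(p\lambda)^2$. Finally, by (6) and (7),
$$\frac{\mathbb E\|\Delta_2\|^2}{p^2\lambda^2}\lesssim\frac{\omega^2}{mp^2\lambda^2}=\eta\,\omega\kappa\sqrt{\frac\beta{pm}}\le\sqrt2\,\eta .\qquad∎$$

## C Proof of Theorem 4.1

### C.1 Lower bounds

All the claimed lower bounds are $O(1)$, so we may assume that the certified risk is below $1/8$. Take any $\delta\le1/8$ above it, and an algorithm that certifies $\delta$ under every $\mu$.

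The bound is valid, so this algorithm has excess risk at most $\delta$. Apply Theorem 3.1 with $\alpha=\delta$. Under the resulting law, choose a compression that certifies $\delta$. Since $\mathbb E\hat{\mathcal L}(H)-\mathcal L^\star\ge-N^{-1/2}\ge-8\delta$, we get
$$B_i\le9\delta. \tag{12}$$

The definitions then give
$$Q\lesssim\frac\delta{\sqrt{qJ}}\quad(i=1),\qquad Q\lesssim\frac\delta{\sqrt q}\quad(i=2,3),\qquad Q^2\lesssim\frac\delta{\sqrt{NJq}}\quad(i=2).$$
The last inequality uses $\min\{I_j,q\}\le\sqrt{I_jq}$. Let $a_i(q)$ denote $a_i$ with $d$ replaced by $q$. In each case, $1/(\delta N)\lesssim Q$ implies $\delta\sqrt N\gtrsim a_i(q)$. Taking $D=0$ and $q=d$ proves the lower bound in (i).

For (ii) and (iii) we may assume $\delta\sqrt N\le m^{1/4}$, since otherwise there is nothing to prove. Then $\Lambda\lesssim\log2m$, and (2) yields
$$\delta\sqrt N\gtrsim\min\Big\{a_i(q),\ \Big(\frac m{q+\log2m}\Big)^{1/4}\Big\}.$$
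For a real $q_*>0$, choose $q=\min\{d,\lceil q_*\rceil\}$. This gives
$$\delta\sqrt N\gtrsim\min\Big\{a_i,\ a_i(q_*),\ (m/q_*)^{1/4},\ (m/\log2m)^{1/4}\Big\}.$$
We use three choices of $q_*$.

- For $i=1$, take $q_*=\sqrt N/J$. The two middle terms equal $N^{1/8}$.
- For $i=2,3$, take $q_*=\sqrt m$. The last three terms are $\gtrsim m^{1/8}$.
- For $i=2$, also take $q_*=N^{3/5}/J$. The two middle terms are at least $N^{1/10}$.

Keeping the better of the two choices for $i=2$ proves the lower bound in (ii).

For (iii), take $q=d$ and omit Step 3 of Appendix A. The coefficient of the distortion in (2) becomes $O(\tau)$, which is $O(m^{-1/2})$ when $d\ge\log2m$. Hence $\delta\sqrt N\gtrsim\min\{a_i,m^{1/4}\}$.

### C.2 Upper bounds

The constant output $H=0$ certifies excess risk at most $1$. All our other algorithms output $H=\psi(x,0)$ for an estimate $x$ of $\theta$. Since $\langle x,H\rangle\ge\|x\|-2\lambda$,
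$$\hat{\mathcal L}(H)-\mathcal L^\star=\|\theta\|-\langle\bar z,H\rangle\le2\lambda+2\|x-\theta\|+\|\bar z-\theta\|.$$
In every scheme below, $\lambda\ge N^{-1/2}$ and $\mathbb E\|x-\theta\|^2\le2\lambda^2$. So $\mathbb E\hat{\mathcal L}(H)-\mathcal L^\star\lesssim\lambda$, and it suffices to show $B_i\lesssim\lambda$.

We use two protocols.

*Averaging protocol.* Models lie in $\mathbb R^d\times\mathbb R$, start at zero, and are averaged by the server. We fix $p$ active blocks. An active block returns $\overline W_j+(K/p)(y_j,0)$, where $y_j$ is $\bar z_j$ plus noise. An inactive block returns $\overline W_j$ and has $I_j=D_j=0$. The final model is $(x,0)$, where $x$ is the average of the $p$ vectors $y_j$.

*Pooling protocol.* Each block appends its data and a uniform seed in $[0,1)$ to the model, and the server merges the lists. The read-out generates a standard Gaussian vector $g$ from the sum of the seeds modulo one. Then $V_j$ determines the data of all other blocks, and $S_j$, $g$, $V_j$ are mutually independent.

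**Zero distortion.** In the averaging protocol with $\lambda^2mp\ge1$, add $\mathcal N(0,(p\lambda^2/d)\mathrm{Id})$ noise to each active $\bar z_j$, and do not compress. Comparison with a Gaussian centered at $\theta$ gives $I_j\le d/(2mp\lambda^2)$.

With $p=J$, we get $B_1\le\sqrt{dJ}/(N\lambda)$. With $p=\lceil1/(m\lambda^2)\rceil\le J$, we get
$$B_2\le\frac{\sqrt{dp}}{N\lambda}\le\frac{\sqrt d}{N\lambda}+\frac{\sqrt{dJ}}{N^{3/2}\lambda^2}.$$

In the pooling protocol, take $x=\bar z+\lambda g/\sqrt d$ and $\hat H_j=H$. Then $I_j\le d/(2J^2m\lambda^2)$, so $B_3\le\sqrt d/(N\lambda)$.

In each case, $\lambda=a_i/\sqrt N$ gives $B_i\lesssim\lambda$. This completes (i).

**Zero rate.** Use the averaging protocol with $p=J$ and no noise. Compress block $j$ by replacing $\bar z_j$ with $\theta$. The rate is zero under either definition.

The map $\psi(\cdot,0)$ is $(1/\lambda)$-Lipschitz, so
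$$D_j\le D_j^{\rm Lip}\le\frac2{\lambda J\sqrt m}.$$
With $\lambda=m^{1/4}/\sqrt N$, the right-hand side equals $2\lambda$. This completes (iii). It also settles (ii) for $B_1$ when $J\ge\sqrt N$, and for $B_2$ when $J\ge N^{3/5}$.

**Intermediate regimes for $B_1$ and $B_2$.** Let $\hat\Sigma_j=\frac1m\sum_{z\in S_j}zz^\top$. Use the averaging protocol with
$$y_j=\bar z_j+\sigma\big(\mathrm{Id}-(\mathrm{Id}+\kappa\hat\Sigma_j)^{-1}\big)g_j,\qquad\sigma^2=p\lambda^2/\kappa,$$
where the $g_j$ are independent standard Gaussians. Under (6), $\mathbb E\|x-\theta\|^2\le1/(mp)+\sigma^2\kappa/p\le2\lambda^2$.

For an active block $j$, apply Lemma B.1 with
$$\beta=1,\qquad A=\Sigma,\qquad v=\frac1p\Big(\theta+\sum_{\text{active }j'\ne j}y_{j'}\Big).$$
Compress by replacing $(y_j,0)$ with $(\theta+\hat u,\,ps)$. This is a local compression, because $\hat u$ and $s$ do not involve $v$. The final model becomes $(v+\hat u/p,\,s)$, as in the lemma.

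The following choices satisfy (6) and $p\le J$. The last column is the rate given by the lemma.

| Bound | Range | $p$ | $\lambda$ | $\kappa$ | $I_j$ for active $j$ |
|---|---|---|---|---|---|
| $B_1$ | $J\le\sqrt N$ | $J$ | $N^{-3/8}$ | $\sqrt N/J$ | $O(N^{1/4}/J)$ |
| $B_2$ | $N^{1/5}\le J\le N^{3/5}$ | $\lceil JN^{-1/5}\rceil$ | $N^{-2/5}$ | $N^{3/5}/J$ | $O(\kappa)$ |
| $B_2$ | $J\le N^{1/5}$ | $1$ | $m^{1/8}/\sqrt N$ | $\sqrt m$ | $O(Jm^{1/4})$ |

For the last row, note that $J\le N^{1/5}$ is equivalent to $J\le m^{1/4}$.

In each row $\lambda=b_i/\sqrt N$, and substituting the last column shows that the rate term of the bound is $O(\lambda)$. In each row we also have
$$D\lesssim\frac pJ\,\eta=\frac1{J\lambda\sqrt{\kappa m}}=\lambda .$$

**The bound $B_3$.** Let $\hat\Sigma=\frac1J\sum_j\hat\Sigma_j$, $\kappa=\sqrt m$ and $\lambda=m^{1/8}/\sqrt N$. Use the pooling protocol with
$$x=\bar z+\frac\lambda{\sqrt\kappa}\big(\mathrm{Id}-(\mathrm{Id}+\kappa\hat\Sigma)^{-1}\big)g .$$
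For block $j$, apply Lemma B.1 with
$$p=J,\qquad\beta=\frac1J,\qquad v=\frac1J\Big(\theta+\sum_{j'\ne j}\bar z_{j'}\Big),\qquad A=\frac1J\Big(\Sigma+\sum_{j'\ne j}\hat\Sigma_{j'}\Big).$$
Condition (6) holds, $A+\beta\Gamma=\hat\Sigma$, and $\mathbb E\|A-\Sigma\|_F\le N^{-1/2}$. Moreover $x=v+u/p$.

Take $\hat H_j=\psi(v+\hat u/p,s)$. The pair $(v,A)$ is a function of $V_j$, and $(S_j,g,g')$ is independent of $V_j$. Therefore
$$I_j\le I(S_j;\hat u,s\mid A)\lesssim\frac{m^{1/4}}J,\qquad D_j\lesssim\eta=\lambda .$$
Hence $B_3\lesssim\lambda$. Together with the zero-distortion schemes, this completes (ii). ∎

## D Proof of Theorem 4.2

Put $L=\log2N$. We first bound $\Phi$ from below using an auxiliary problem. Samples are uniform on $[2N]$, hypotheses are subsets of $[2N]$, and the loss is $\mathbf 1\{z\notin h\}$.

Block $j$ reveals each of its samples independently with probability $\pi_j$ and erases the others. The output is the set of all revealed samples. Let $\bar\pi$ be the average of the $\pi_j$. The expected empirical risk is at most $1-\bar\pi$, and the expected population risk is at least $1-\bar\pi/2$. So the expected generalization error is at least $\bar\pi/2$.

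Consider two local compressions of this algorithm.

- Leaving the messages unchanged gives $I_j=\pi_jmL$ and $D_j=0$.
- Erasing all of block $j$ gives $I_j=0$. The loss changes at a test point with probability at most $\pi_j/2$, and at a given point of $S_j$ with probability at most $3\pi_j/2$. Hence $D_j\le2\pi_j$.

Now fix arbitrary arguments $(I_j,D_j)_j$ with $D_j\le4$, as always holds in (1). Choose $\pi_j=\min\{1,I_j/(mL)\}$ in the first compression and $\pi_j=D_j/4$ in the second. Validity and monotonicity give
$$\Phi\ge\frac1{2NL}\sum_j\min\{I_j,mL\}\qquad\text{and}\qquad\Phi\ge\frac D8. \tag{13}$$

Return to linear classifiers. Suppose that an algorithm certifies $\delta\le1/8$ with $\Phi$ under every $\mu$. Apply Theorem 3.1 with $\alpha=\delta$ and $q=\lceil N^{5/7}/J\rceil$. The assumptions give $q\le\min\{d,m\}$ and $qJ\asymp N^{5/7}$, and we have $\Lambda\lesssim L$.

As in (12), some compression has $\Phi\le9\delta$. By (13), it satisfies $\sum_j\min\{I_j,q\}\lesssim NL\delta$ and $D\lesssim\delta$. Inequality (2) becomes
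$$\frac1{\delta N}\lesssim\sqrt{\frac{L\delta}{qJ}}+\delta\sqrt{\frac{qL}m}\asymp\sqrt{L\delta}\,N^{-5/14}+\delta\sqrt L\,N^{-1/7}.$$
Thus either $\delta^3\gtrsim N^{-9/7}/L$ or $\delta^2\gtrsim N^{-6/7}/\sqrt L$. In both cases, $\delta\gtrsim N^{-3/7}L^{-1/3}$. ∎
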